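# A Termwise Proof of the Sharp Bounds for Inverse Iteration

Claude

*Autonomous unpublished manuscript*

SUMMARY

Neymeyr proved sharp upper and lower bounds for the Rayleigh quotient after one step of inverse iteration, for a symmetric positive definite matrix and a nonnegative shift below the spectrum. We prove each bound by comparing two pairs of sums term by term and dividing. The proof uses no optimization and no reduction to two dimensions. It also determines all cases of equality, and it covers every shift that is not an eigenvalue and lies below the midpoint of the two smallest distinct eigenvalues.

KEY WORDS: Inverse iteration; Rayleigh quotient; Sharp convergence estimates; Elementary proof.

## 1. Introduction

Inverse iteration, which goes back to Wielandt, approximates an eigenvector of a matrix $A$ by repeatedly solving a linear system; see Ipsen [1] and Parlett [2] for its classical theory. For a shift $\sigma$ that is not an eigenvalue, one step takes a vector $x\neq0$ to

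$$x'=(A-\sigma I)^{-1}x. \tag{1}$$

If $A$ is real and symmetric, the progress of this step can be read from the Rayleigh quotient

$$\lambda(x)=\frac{(x,Ax)}{(x,x)}, \tag{2}$$

formed with the Euclidean inner product. For positive definite $A$ and a nonnegative shift below the spectrum, Neymeyr [3, Theorem 2.1] determined the largest and the smallest value of $\lambda(x')$ when $\lambda(x)$ is prescribed.

The upper bound has a longer history, which is traced in [4, Sec. 3] to Knyazev [5, 6]. For the interval next to the extreme eigenvalue, and for general functions of $A$, it is stated in [5, Theorem 1.1.1], with a reference to work of Lebedev, Bakhvalov and others from 1984.

## 2. Convergence estimates by termwise comparison

The aim of this note is a short proof of Neymeyr's whole theorem, including both bounds and their sharpness, from the spectral theorem alone.

The proof in [3] looks for the extrema of $\lambda(x')$ on a level set of (2). It removes multiple eigenvalues, computes two Lagrange multipliers, and uses the sign of a cubic polynomial to show that an extremal vector has only two eigencomponents. It then differentiates with respect to the two eigenvalues to find the extremal pairs.

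Several other proofs of the upper bound exist. Knyazev and Neymeyr [7], who treat the more general preconditioned iteration, reach two dimensions by integrating Temple's inequality along a gradient flow. Argentati, Knyazev, Neymeyr, Ovtchinnikov and Zhou [4, Sec. 3] give a much shorter Lagrange multiplier argument, followed by a count of the positive roots of a cubic, a two-dimensional identity, and a comparison of eigenvalue pairs.

There is also a route without calculus, associated with Knyazev's analysis of abstract iterations; cf. [5, Ch. 2], [6, 8]. One splits $x=u+v$ into its spectral parts below and above $\lambda(x)$ and compares $x'$ with an auxiliary vector $u+\rho v$ by a reweighting lemma. A computation in $\operatorname{span}\{u,v\}$ follows, and a monotonicity argument then replaces $\lambda(u)$ and $\lambda(v)$ by eigenvalues. (This outline is from memory and has not been checked against the proofs in those texts.)

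The proof below needs neither an extremal problem nor an auxiliary vector, and it never changes the pair of eigenvalues. It estimates the numerator and the denominator of the error measure *separately*. For the numerator in the first eigenvalue interval this is the classical estimate [5, (1.1.7)]. The observation made here is that the denominator, and all other intervals, can be treated in the same way. The sums then contain terms of both signs, but the sign of a term changes exactly where the comparison of its weight reverses.

Let $\lambda_1<\dots<\lambda_n$ be the distinct eigenvalues of $A$, with eigenspaces $E_1,\dots,E_n$. For $k<l$, the error measures and convergence factors of [3] are

$$\Delta_{k,l}(t)=\frac{t-\lambda_k}{\lambda_l-t},\qquad \rho_{k,l}=\frac{\lambda_k-\sigma}{\lambda_l-\sigma}. \tag{3}$$

The function $\Delta_{k,l}$ is strictly increasing on $(-\infty,\lambda_l)$.

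**Theorem 2.1.** *Let $A\in\mathbb R^{s\times s}$ be symmetric, with distinct eigenvalues $0<\lambda_1<\dots<\lambda_n$ of any multiplicities. Let $\sigma<(\lambda_1+\lambda_2)/2$ and $\sigma\neq\lambda_1$. Fix $\lambda\in(\lambda_i,\lambda_{i+1})$ and put $L(\lambda)=\{x\neq0:\ \lambda(x)=\lambda\}$.*

*For every $x\in L(\lambda)$, the Rayleigh quotient $\lambda'=\lambda(x')$ of the iterate (1) satisfies $\lambda'<\lambda$ and*

$$\Delta_{i,i+1}(\lambda')\le\rho_{i,i+1}^2\,\Delta_{i,i+1}(\lambda), \tag{4}$$

$$\Delta_{1,n}(\lambda')\ge\rho_{1,n}^2\,\Delta_{1,n}(\lambda). \tag{5}$$

*Both bounds are attained on $L(\lambda)$. Equality holds in (4) if and only if $x\in E_i\oplus E_{i+1}$, and in (5) if and only if $x\in E_1\oplus E_n$.*

*If $\sigma=0$, these sharp bounds take the form*

$$\frac1{\lambda_1^{-1}+\lambda_n^{-1}-(\lambda_1+\lambda_n-\lambda)^{-1}}\le\lambda'\le\frac1{\lambda_i^{-1}+\lambda_{i+1}^{-1}-(\lambda_i+\lambda_{i+1}-\lambda)^{-1}}. \tag{6}$$

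**Remark 2.2.** *Theorem 2.1 of [3] is contained in the case $\sigma\in[0,\lambda_1)$. The extension to shifts between $\lambda_1$ and $(\lambda_1+\lambda_2)/2$ is stated without proof in [3, Remark 2.3]. Here it requires no additional argument.*

*Proof.* Scale $x$ so that $(x,x)=1$, and let $w_j\ge0$ be the squared norm of its component in $E_j$. The step (1) multiplies $w_j$ by $d_j=(\lambda_j-\sigma)^{-2}$. Since $0<|\lambda_1-\sigma|<\lambda_2-\sigma<\dots<\lambda_n-\sigma$, we have

$$d_1>d_2>\dots>d_n>0,\qquad \rho_{k,l}^2=d_l/d_k. \tag{7}$$

With $q=(x',x')>0$, definition (2) gives, for every real $t$,

$$\lambda-t=\sum_j(\lambda_j-t)w_j,\qquad q(\lambda'-t)=\sum_jd_j(\lambda_j-t)w_j.$$

*The upper bound.* Replacing every $d_j$ by $d_{i+1}$ in the first sum below, and by $d_i$ in the second, yields

$$
\begin{aligned}
q(\lambda'-\lambda_i)&=\sum_jd_j(\lambda_j-\lambda_i)w_j\ \le\ d_{i+1}(\lambda-\lambda_i),\\
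q(\lambda_{i+1}-\lambda')&=\sum_jd_j(\lambda_{i+1}-\lambda_j)w_j\ \ge\ d_i(\lambda_{i+1}-\lambda).
\end{aligned}\tag{8}
$$

Both inequalities hold term by term, because

- for $j\le i$ we have $d_j\ge d_i>d_{i+1}$ and $\lambda_j-\lambda_i\le0<\lambda_{i+1}-\lambda_j$;
- for $j\ge i+1$ we have $d_j\le d_{i+1}<d_i$ and $\lambda_{i+1}-\lambda_j\le0<\lambda_j-\lambda_i$.

The right-hand sides of (8) are positive. Hence $\lambda'<\lambda_{i+1}$, and dividing the first line by the second gives (4), whatever the sign of $\lambda'-\lambda_i$. Since $\rho_{i,i+1}^2<1$ and $\Delta_{i,i+1}$ is increasing, it follows that $\lambda'<\lambda$.

*The lower bound.* In the next two sums all terms are nonnegative, so $d_n\le d_j\le d_1$ gives

$$
\begin{aligned}
q(\lambda'-\lambda_1)&=\sum_jd_j(\lambda_j-\lambda_1)w_j\ \ge\ d_n(\lambda-\lambda_1),\\
q(\lambda_n-\lambda')&=\sum_jd_j(\lambda_n-\lambda_j)w_j\ \le\ d_1(\lambda_n-\lambda).
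\end{aligned}\tag{9}
$$

As $\lambda>\lambda_1$ and $\lambda'<\lambda_n$, all sides are positive, and division gives (5).

*Sharpness.* Let $(k,l)=(i,i+1)$ in (8) and $(k,l)=(1,n)$ in (9). Equality holds after division exactly when it holds in both lines. In each line, the replacement leaves the terms $j=k,l$ unchanged and strictly changes every other term with $w_j>0$. Thus equality holds if and only if $x\in E_k\oplus E_l$. This subspace meets $L(\lambda)$: for unit vectors $u_k\in E_k$ and $u_l\in E_l$, the vector

$$z=\sqrt{\lambda_l-\lambda}\;u_k+\sqrt{\lambda-\lambda_k}\;u_l \tag{10}$$

has Rayleigh quotient $\lambda$.

*The case $\sigma=0$.* Since $\Delta_{k,l}$ is increasing, (4) and (5) say that $\lambda'$ lies between the values $\lambda(A^{-1}z)$ of the two vectors (10). With $a=\lambda_k$, $b=\lambda_l$ and $c=a+b-\lambda$, cancellation of the factor $b-a$ gives

$$\lambda(A^{-1}z)=\frac{(b-\lambda)a^{-1}+(\lambda-a)b^{-1}}{(b-\lambda)a^{-2}+(\lambda-a)b^{-2}}=\frac{abc}{(a+b)c-ab}=\frac1{a^{-1}+b^{-1}-c^{-1}}.$$

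This is (6). □

**Remark 2.3.** *The proof of (4), (5) and their equality cases uses the iteration only through (7). It therefore applies to $x'=f(A)x$ for any real symmetric $A$ and any real function $f$ with $|f(\lambda_1)|>\dots>|f(\lambda_n)|>0$, with $d_j=f(\lambda_j)^2$ and $\rho_{k,l}^2=d_l/d_k$. In particular, under the assumptions of the theorem, $f(t)=(t-\sigma)^{-m}$ gives sharp bounds for $m$ steps of (1), with the factors $\rho_{i,i+1}^{2m}$ and $\rho_{1,n}^{2m}$.*

**Remark 2.4.** *The product $(d_l-d_j)(\lambda_j-\lambda_k)$ has the same sign as $(\lambda_j-\lambda_l)(\lambda_j-\lambda_k)$. The sign pattern behind (8) is thus the one behind Temple's inequality, namely the positive semidefiniteness of $(A-\lambda_iI)(A-\lambda_{i+1}I)$. In [7] this fact bounds the gradient along a flow, whereas (8) applies it directly to the finite step.*

**Remark 2.5.** *The descent property $\lambda'<\lambda$ allows no larger range of shifts. Suppose that $\sigma\ge(\lambda_1+\lambda_2)/2$ is not an eigenvalue, so that $d_2\ge d_1$. Take $\lambda\in(\lambda_1,\lambda_2)$ and let $x$ be the vector (10) with $(k,l)=(1,2)$. Then $\lambda'\in(\lambda_1,\lambda_2)$ and $\Delta_{1,2}(\lambda')=(d_2/d_1)\Delta_{1,2}(\lambda)$, so $\lambda'\ge\lambda$.*
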